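# The price of separate-arm fitting for generalized Oaxaca–Blinder estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In randomized experiments, nonlinear regression adjustment can be less efficient than the difference in means. Cohen and Fogarty repair this by regressing the outcomes in each arm on the predictions from both arms. We ask whether any repair could succeed without an exchange between the arms. We first characterize the regression methods that do no harm when fit separately in each arm. Under unequal allocation, the only such method that is Fisher consistent and prediction unbiased is linear least squares. If its fitted values must be probabilities, it is post-stratification. We then allow arbitrary algorithms and a slowly growing number of covariates. Suppose a separately fit, polynomial-time procedure secures a fraction $g$ of the attainable variance reduction whenever a logistic model is correct. Assuming subexponential hardness of learning parity with noise, its worst-case variance over outcomes in $[0,1]$ is at least $4/(3+\sqrt{1-g})$ times that of the difference in means, for treated fractions between $1/3$ and $2/3$. This bound is attained, and we give the exact value for every allocation. Such a procedure can therefore be harmless only by guaranteeing no gain. The trade-off disappears given either cross-arm calibration or unlimited computation.

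## 1 Introduction

Lin (2013) showed that fitting a linear regression in each arm of a completely randomized experiment cannot reduce asymptotic precision, whether or not the linear model is true. Guo and Basse (2023) extended the underlying imputation scheme to nonlinear models, and proved that the resulting generalized Oaxaca–Blinder estimators are asymptotically normal. They obtained no corresponding efficiency guarantee. Negi and Wooldridge (2021) obtained one under correct specification, leaving open the question of when it survives misspecification.

Cohen and Fogarty (2024) restore the guarantee by a calibration step, in which the outcomes in each arm are regressed on the predictions from *both* arms. Their simulations show that regressing only on an arm's own predictions, as Guo and Basse suggested, can still do harm. The idea has since been extended to covariate-adaptive designs and to multiple learners (Bannick et al., 2023; Ma et al., 2026). Other routes to non-inferiority include Rubin and van der Laan (2008) and Tan (2010), while van der Laan and van der Laan (2026) study calibration for a single mean. These works construct estimators that succeed. The negative results we know of, such as those of Reluga et al. (2022), concern particular estimators.

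This leaves unexplained why one arm's predictions should be needed in the other. The matter has practical content: Tsiatis et al. (2008) recommend that the two outcome models be built by analysts who each see one arm, so that modeling choices cannot be steered toward a desired effect. Perhaps a different loss, isotonic recalibration, shrinkage or model selection would let such analysts use logistic regression safely.

We show that it would not, and determine what separate fitting costs. Section 3 gives a converse to Lin's theorem. Section 4 finds the exact trade-off between guaranteed gain and worst-case harm over all separately fit, polynomial-time procedures. The lower bound there rests on a standard cryptographic assumption. The characterizations and upper bounds are unconditional.

Two tools are borrowed. Section 3 uses a classical fact about nonexpansive maps (Pazy, 1971). Section 4 represents a parity, on typical inputs, by a low-degree polynomial. This device underlies hardness results for agnostic learning (Daniely, 2016; Diakonikolas et al., 2022), whose link to noisy parity appears in Kalai et al. (2008). Our construction hides different information from the two arms, so that a misspecified model looks correct in each. That notion is related to the outcome indistinguishability of Dwork et al. (2021).

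## 2 Notation and review

### 2.1 Completely randomized designs

The $N$ units carry independent copies of $(y(0),y(1),x)$, comprising two potential outcomes and a covariate vector. A uniformly chosen set of $n_1=pN$ units receives treatment ($Z_i=1$), and the other $n_0=qN$ receive control, where $0<p<1$ and $q=1-p$. The estimand is $E\{y(1)-y(0)\}$.

Throughout, $\langle a,b\rangle=\operatorname{cov}(a,b)$ and $\|a\|^2=\operatorname{var}(a)$. For a fitted function these are computed over a fresh unit, holding the fit fixed. Write
$$
w_1=q,\quad w_0=p,\quad m_z=E\{y(z)\mid x\},\quad s=qy(1)+py(0),\quad \nu^*=qm_1+pm_0 .
$$

### 2.2 The variance of a generalized Oaxaca–Blinder estimator

Given prediction functions $\mu_0$ and $\mu_1$, consider
$$
\hat\tau=\frac1N\sum_{i=1}^N\{\mu_1(x_i)-\mu_0(x_i)\}+\frac1{n_1}\sum_{Z_i=1}\{y_i(1)-\mu_1(x_i)\}-\frac1{n_0}\sum_{Z_i=0}\{y_i(0)-\mu_0(x_i)\}.
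$$
This is the generalized Oaxaca–Blinder estimator once each $\mu_z$ is shifted to have zero mean residual in its arm. It equals the difference in means of $y_i(Z_i)-\nu(x_i)$, where $\nu=q\mu_1+p\mu_0$. For fixed prediction functions its variance is therefore $V(\nu)/N$, with
$$
V(\nu)=\|y(1)-\nu\|^2/p+\|y(0)-\nu\|^2/q .
$$
The unadjusted estimator corresponds to $\nu=0$. Expanding gives $pq\,V(0)=\sum_z w_z\|y(z)\|^2$ and
$$
pq\{V(\nu)-V(0)\}=\|\nu\|^2-2\langle \nu,s\rangle=\|\nu-\nu^*\|^2-\|\nu^*\|^2. \tag{1}
$$
Thus $V(\nu^*)$ is the least attainable value. For fitted functions satisfying the stability and error-process conditions of Cohen and Fogarty, $V$ evaluated at their limits is the asymptotic variance.

## 3 Methods that need no calibration

Fix the law of $x$. Let $\mathcal H$ be the Hilbert space of square-integrable functions of $x$ modulo constants, with the covariance inner product. Let the outcome space $\mathcal Y$ be $\mathbb R$, $\{0,1,2,\ldots\}$, $[0,1]$ or $\{0,1\}$. Let $\mathcal P$ contain all laws $F$ of $(x,y)$ with the given covariate law, $y\in\mathcal Y$ and $Ey^2<\infty$. Write $m_F$ for the regression function of $F$.

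A *method* is any map $L$ from $\mathcal P$ to square-integrable functions of $x$. It records the large-sample limit of a fitting procedure, including any tuning or recalibration within the arm. Its *working model* is the closure of its set of outputs in $\mathcal H$. A pair $(L_0,L_1)$ *does no harm* if
$$
V\{qL_1(F_1)+pL_0(F_0)\}\le V(0)\quad\text{for all arm-specific laws }F_0,F_1\in\mathcal P .
$$

**Theorem 1.** *Let $\mathcal Y=\mathbb R$.*

*(i) The pair $(L_0,L_1)$ does no harm if and only if there is a map $G:\mathcal H\to\mathcal H$ such that $h\mapsto h-G(h)$ is 1-Lipschitz and, in $\mathcal H$,*
$$
qL_1(F)=G(qm_F),\qquad pL_0(F)=-G(-pm_F)\qquad(F\in\mathcal P).
$$

*(ii) Nonempty closed sets $\mathcal M_0,\mathcal M_1\subseteq\mathcal H$ are the working models of a pair that does no harm if and only if they are convex and $q\mathcal M_1=-p\mathcal M_0$. In that case least squares over these sets does no harm.*

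No choice of fitting criterion can rescue a nonconvex working model. Convexity alone is not enough either. Fitting an increasing function of a scalar covariate in both arms can do harm. Fitting an increasing function in one arm and a decreasing function in the other, by least squares, cannot.

Ordinarily the same method is used in both arms. Call $L$ *prediction unbiased* if $E\,L(F)=Ey$ for every $F$. Call it *Fisher consistent* if every output is the regression function of some law in $\mathcal P$, and $L(F')=L(F)$ whenever $m_{F'}=L(F)$.

**Theorem 2.** *Let $p\ne1/2$, and suppose $(L,L)$ does no harm.*

*(i) The closure in $\mathcal H$ of $\{cL(F):c\in\mathbb R,\ F\in\mathcal P\}$ is a linear subspace.*

*(ii) If $L$ is prediction unbiased and Fisher consistent, then it is least squares on a fixed closed linear space of functions containing the constants.*

*(iii) If in addition $\mathcal Y\neq\mathbb R$, then $L(F)=E_F(y\mid\mathcal G)$ for a fixed $\sigma$-field $\mathcal G$ of covariate events.*

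The methods in (ii) and (iii) do no harm by (1), so these characterizations are exact. For binary or count outcomes, (iii) leaves only post-stratification, possibly on infinitely many strata.

Part (i) also rules out recalibration within an arm. Let $y$ be binary and $x$ standard bivariate normal. Suppose the outputs of $L$ include all logistic curves, and that each output is a function of one linear index. This covers logistic regression followed by linear, isotonic or fully nonparametric calibration. Logistic curves span a dense subspace of $\mathcal H$ (Hornik, 1991), whereas $x_1^2+x_2^2$ is at distance at least $\sqrt2$ from every single-index function. The set in (i) is therefore not a subspace, and $L$ does harm under some pair of laws.

## 4 The price of fitting the arms separately

Section 3 leaves an escape. An analyst might enlarge the logistic model, fit the enlarged model within each arm, and hope to keep the benefit of logistic regression when it is correct. We now determine how far this can go.

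Let $p$ be rational. Let $x\in\{-1,1\}^k$ with $x_1=1$, and let outcomes be rational numbers in $[0,1]$. Define
$$
\Lambda_k=\Big\{x\mapsto \operatorname{expit}(\beta^{\mathsf T}x):\ \textstyle\sum_j|\beta_j|\le k\Big\}.
$$
A sequence of laws indexed by $N$ is *admissible* if $k=N^{o(1)}$. It is *logistic* if also $m_0,m_1\in\Lambda_k$.

A *procedure* maps a random seed, $pN$ draws of $(x,y(1))$ and $qN$ draws of $(x,y(0))$ to arbitrary real-valued functions $\hat\mu_0,\hat\mu_1$. It is *separate* if $\hat\mu_z$ does not depend on the outcomes in arm $1-z$. The arms may share all covariates and the seed. It is *polynomial-time* if $\hat\mu_z(x)$ is computed in time polynomial in the length of the data and of $x$.

We measure performance by $EV(\hat\nu)$, where $\hat\nu=q\hat\mu_1+p\hat\mu_0$. This is the exact normalized variance when the fits are applied to held-out units, so no stability assumption is needed. For bounded fits that are stable in mean square and have vanishing error process, it agrees asymptotically with the variance in Section 2.2.

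A procedure has *gain* $g\in[0,1]$ if, along every logistic sequence,
$$
EV(\hat\nu)\le V(0)-g\{V(0)-V(\nu^*)\}+o(1). \tag{2}
$$
It has *harm* $\kappa<\infty$ if, along every admissible sequence,
$$
EV(\hat\nu)\le\kappa V(0)+o(1). \tag{3}
$$
Gain 1 is local efficiency, and harm 1 is the no-harm property.

**Assumption 1 (Subexponential hardness of noisy parity).** *Let $S$ be a uniform random subset of $\{1,\ldots,d\}$ and put $\chi_S(u)=\prod_{l\in S}u_l$. Consider independent pairs $(u,\zeta)$ with $u$ uniform on $\{-1,1\}^d$. Under one source, $\zeta$ is $\chi_S(u)$ with its sign flipped with probability $1/4$. Under the other, $\zeta$ is an independent fair sign. There is a $\gamma>1/2$ such that, for every randomized algorithm running in time $O(2^{d^\gamma})$, the probabilities of returning 1 under the two sources differ by $o(1)$ as $d\to\infty$.*

Assumptions of this strength are used in cryptography (Yu et al., 2019). For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(d/\log d)}$.

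Put $t=1-\sqrt{1-g}$ and $\delta=|p-q|$, and define
$$
\kappa_p(g)=1+\max_{0\le\sigma\le1}\ \frac{t\sigma(1-\sigma)+t^2(1-\sigma)^2/4}{1+(\delta-\sigma)_+^2/(1-\delta^2)} . \tag{4}
$$
The numerator has maximum $t/(4-t)$, attained at $\sigma=(2-t)/(4-t)\ge1/3$. Hence
$$
\kappa_p(g)=\frac{4}{3+\sqrt{1-g}}\qquad\text{for }\ \tfrac13\le p\le\tfrac23 . \tag{5}
$$
For every $p$ and every $g>0$ we have $1<\kappa_p(g)\le4/3$.

**Theorem 3.** *Under Assumption 1, every separate polynomial-time procedure with gain $g$ and harm $\kappa$ satisfies $\kappa\ge\kappa_p(g)$. In particular, if it does no harm then $g=0$.*

The theorem permits any learner, any engineered features and any diagnostic for misspecification. To match it, let $\hat f_z\in\Lambda_k$ minimize the empirical logistic loss in arm $z$ to within $1/N$. Let $\tilde\mu_z$ minimize the sample variance of $y(z)-f(x)$ in arm $z$ over $f$ in a set $\mathcal C_z$.

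**Theorem 4.** *The following hold unconditionally.*

*(i) Take $\mathcal C_z=\{c\hat f_z:0\le c\le1\}$ and $\hat\mu_z=t\tilde\mu_z$. This procedure is separate and polynomial-time, with gain $g$ and harm $\kappa_p(g)$.*

*(ii) Take $\mathcal C_z=w_z^{-1}\operatorname{conv}\{\pm\hat f_0,\pm\hat f_1\}$ and $\hat\mu_z=\tilde\mu_z$. This procedure is polynomial-time, with gain 1 and harm 1.*

*(iii) Take $\mathcal C_z=w_z^{-1}\operatorname{conv}(\Lambda_k\cup-\Lambda_k)$ and $\hat\mu_z=\tilde\mu_z$. This procedure is separate, with gain 1 and harm 1.*

Part (i) is the singly calibrated estimator of Guo and Basse, with its slope clipped and then shrunk. It traces out the whole frontier. Part (ii) is essentially the guarantee of Cohen and Fogarty, carried into this setting. Part (iii) shows that each arm already holds enough information to avoid harm. What cross-arm calibration supplies is a feature that an arm could not have found quickly by itself.

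## 5 Further insight into the bound

For the singly calibrated estimator itself, the constant is sharp without any complexity assumption.

**Proposition 1.** *Let $\mu_z$ be the population least squares regression of $y(z)$ on an intercept and any first-stage prediction. Then $V(\nu)\le\kappa_p(1)V(0)$. When the first stage is population logistic regression, the supremum of $V(\nu)/V(0)$ over laws with finitely many covariates and outcomes in $[0,1]$ equals $\kappa_p(1)$.*

The loss also occurs with binary outcomes.

**Proposition 2.** *Under Assumption 1, suppose a separate polynomial-time procedure satisfies (2) and (3) for binary outcomes. With $\pi=\min(p,q)$, we have $\kappa\ge1+\pi t(\pi t+2\delta)$. For $g=1$ and 2:1 allocation this bound is $4/3$, and is sharp.*

For the sample average treatment effect, the normalized mean squared error is
$$
V_{\rm fp}(\nu)=V(\nu)-\|y(1)-y(0)\|^2=\|s-\nu\|^2/(pq).
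$$
The subtracted term does not involve $\nu$, so Theorems 1 and 2 apply unchanged. Variance ratios, however, become unbounded.

**Proposition 3.** *Under Assumption 1, no separate polynomial-time procedure with positive gain satisfies $EV_{\rm fp}(\hat\nu)\le\kappa V_{\rm fp}(0)+o(1)$ along all admissible sequences, for any finite $\kappa$.*

## 6 Illustrating the loss from separate fitting

Let $p=1/3$, $y(1)=Y$ and $y(0)=1-Y$, where $Y$ is a fair coin determined by the covariates. Then $V(0)=9/8$. Suppose the control model predicts perfectly while the treated model finds nothing, so that $\mu_0=1-Y$ and $\mu_1=1/2$. Both predictions are perfectly calibrated within their arms. Yet $V(\nu)=3/2$, an increase of one third. Regressing the treated outcomes on $\mu_0$ reveals $Y$ and lowers the variance to 1.

The proof of Theorem 3 forces this kind of situation on every separate polynomial-time procedure. The covariates contain two encrypted signals, and each arm's outcomes reveal the key to only one of them. Each analyst then sees data indistinguishable from a correct logistic model, and the gain requirement obliges her to use that model.

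## 7 Discussion

Separate fitting, polynomial computation, positive guaranteed gain and freedom from harm cannot be had together under Assumption 1, although any three can. By (5), guaranteeing half of the attainable gain in a balanced design costs a worst-case variance increase of about 8%. Guaranteeing three quarters costs 14%, and guaranteeing all of it costs 33%. Trials that assign the arms to different analysts can avoid this cost by prespecifying one automatic cross-arm calibration after both models are frozen.

The lower bound needs a growing number of covariates, since with finitely many covariate patterns a saturated model is fast and efficient. Its proof uses only that the inverse link takes every value in $(0,1)$ and lies between $0$ and $e^v$ at very negative arguments $v$. It therefore applies to probit and log-linear mean models as well. We have not determined the exact frontier for binary outcomes in general. At $p=1/2$ and $g=1$ it lies between $5/4$ and $4/3$.

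# Appendix

By relabeling the arms we assume $p\le q$ throughout.

## A Helpful technical results

For $G:\mathcal H\to\mathcal H$, the map $h\mapsto h-G(h)$ is 1-Lipschitz exactly when
$$
\|G(h)-G(h')\|^2\le2\langle G(h)-G(h'),h-h'\rangle\quad\text{for all }h,h'. \tag{6}
$$
The first lemma is classical (Pazy, 1971), and we include its short proof.

**Lemma A.1.** *If $G$ satisfies (6), the closure of its range is convex.*

*Proof.* Let $v=\sum_i\alpha_iG(h_i)$ be a finite convex combination, and put $\bar h=\sum_i\alpha_ih_i$. For $\epsilon>0$, the contraction $h\mapsto\{v+h-G(h)\}/(1+\epsilon)$ has a fixed point $h_\epsilon$, which satisfies $G(h_\epsilon)=v-\epsilon h_\epsilon$. By (6),
$$
0\le\sum_i\alpha_i\langle v-\epsilon h_\epsilon-G(h_i),h_\epsilon-h_i\rangle=C-\epsilon\|h_\epsilon\|^2+\epsilon\langle h_\epsilon,\bar h\rangle,
$$
where $C=\sum_i\alpha_i\langle G(h_i)-v,h_i\rangle$. Thus $\|\epsilon h_\epsilon\|^2\le\epsilon C+\epsilon\|\epsilon h_\epsilon\|\|\bar h\|$. It follows that $\epsilon h_\epsilon\to0$ and $G(h_\epsilon)\to v$ as $\epsilon\to0$. ∎

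**Lemma A.2.** *Let $a_z=w_z\|y(z)\|$ and $\epsilon\ge0$. If $\langle y(z)-\mu_z,\mu_z\rangle\ge-\epsilon^2$ for $z=0,1$, then*
$$
V(t\nu)\le\kappa_p(g)V(0)+\{2\epsilon(a_0+a_1)+\epsilon^2\}/(pq).
$$

*Proof.* Put $a=a_0+a_1$. The hypothesis gives $\|\mu_z-y(z)/2\|\le\|y(z)\|/2+\epsilon$, so $\|\nu-s/2\|\le a/2+\epsilon$. The case $a=0$ now follows from (1).

Otherwise set $\sigma=\|s\|/a$, so that $|a_1-a_0|/a\le\sigma\le1$. Since $s-t\nu=(1-t/2)s-t(\nu-s/2)$,
$$
\|s-t\nu\|\le a\{\sigma+t(1-\sigma)/2\}+\epsilon .
$$
By (1), $pq\{V(t\nu)-V(0)\}=\|s-t\nu\|^2-\|s\|^2$, which is at most
$$
a^2\{t\sigma(1-\sigma)+t^2(1-\sigma)^2/4\}+2\epsilon a+\epsilon^2 .
$$
On the other hand,
$$
pq\,V(0)=\frac{a_1^2}{q}+\frac{a_0^2}{p}=a^2+\frac{(pa_1-qa_0)^2}{pq}=a^2\left[1+\frac{\{\delta-(a_1-a_0)/a\}^2}{1-\delta^2}\right]. \tag{7}
$$
The bracket is at least the denominator in (4), and the claim follows. ∎

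## B A family of hard experiments

### B.1 Templates

A *template* is a random vector $(Y_0,Y_1,U,B_0,B_1)$, determined by finitely many fair bits, such that:

- $Y_0$, $Y_1$ and $U$ are nonconstant, with rational values in $[0,1]$;
- $qY_1+pY_0-\sigma U$ is constant for some $\sigma\ge0$;
- $B_0,B_1\in\{-1,1\}^b$ for some $b\ge1$.

Obtain the *signal* $A_z$ from $B_z$ by flipping each coordinate independently with probability $1/4$. With $\theta=\sqrt{1-g}=1-t$, define
$$
M_z=E(Y_z\mid A_z),\qquad U_z=E(U\mid A_z),\qquad \Gamma=-\sum_zw_z\{\langle M_z,U_z\rangle+\theta\|M_z\|\|U_z\|\},
$$
$$
\Delta=\Gamma^2/\|U\|^2+2\sigma\Gamma,\qquad \Sigma=\sum_zw_z\|Y_z\|^2 .
$$
Every value of $A_z$ has positive probability given $(Y_z,B_z)$, so $0<M_z<1$.

**Lemma B.1.** *For $g>0$ there are templates with $\Gamma>0$ and $1+\Delta/\Sigma$ arbitrarily close to $\kappa_p(g)$.*

*Proof.* We first evaluate the formulas in a Gaussian example. Fix $\sigma\in(0,1)$, and choose $a_0,a_1>0$ with $a_0+a_1=1$ and $a_1-a_0=\min(\sigma,\delta)$. There is a centered Gaussian pair with $w_z\|Y_z\|=a_z$ and $\|qY_1+pY_0\|=\sigma$. Put $U=(qY_1+pY_0)/\sigma$ and $v_z=\|Y_z\|$, and take as signal
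$$
M_z=(Y_z-v_zU)/2 .
$$
It is uncorrelated with, and so independent of, $Y_z-M_z=(Y_z+v_zU)/2$. Hence $E(Y_z\mid M_z)=M_z$ and $U_z=-M_z/v_z$. Therefore
$$
\Gamma=t\sum_z\frac{w_z\|M_z\|^2}{v_z}=\frac t2\sum_zw_z(v_z-\langle Y_z,U\rangle)=\frac{t(1-\sigma)}2>0 .
$$
By (7), $\Delta/\Sigma$ is the fraction in (4). Its supremum over $\sigma\in(0,1)$ is $\kappa_p(g)-1$.

We now approximate this example by templates. Each of the following steps changes $\Gamma$, $\Delta$ and $\Sigma$ by arbitrarily little.

1. Replace each $Y_z$ by a close $L^2$ approximation with finitely many rational values, keeping $U=(qY_1+pY_0)/\sigma$. Replace the signal $M_z$ by its cell in a fine finite partition. The conditional expectations converge in $L^2$ by martingale convergence.
2. Perturb the finitely many positive probabilities to make them dyadic.
3. Let $B_z$ be a binary code for the cell, with each digit repeated many times. Majority vote recovers $B_z$ from $A_z$ with probability tending to one. Since $E(Y_z\mid A_z)$ is the best $L^2$ approximation of $E(Y_z\mid B_z)$ by a function of $A_z$, it converges to $E(Y_z\mid B_z)$. The same holds for $U$.

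Finally, map both outcomes into $[0,1]$ by one increasing rational affine map, and reset $U=qY_1+pY_0$ and $\sigma=1$. This changes neither $\Delta/\Sigma$ nor the sign of $\Gamma$. ∎

### B.2 Encrypting the signals

Fix a template and rationals $1/2<\gamma_1<\gamma_2<1$, with $\gamma_2<\gamma$ whenever Assumption 1 is in force. For large $d$ put
$$
D=\lceil\sqrt d\log d\rceil,\qquad r=2b(2D+1),\qquad k=2^{\lceil d^{\gamma_1}\rceil}.
$$
Let $N$ be $d\,2^{\lceil d^{\gamma_2}\rceil}$ times the denominator of $p$. Then $k=N^{o(1)}$ and $Ne^{-d}\to0$.

For a pair $S=(S_0,S_1)$ of subsets of $\{1,\ldots,d\}$, define a law $P_S$ as follows. Draw the template and its signals. For $z=0,1$ and $j\le b$, draw independent uniform vectors $u_{zj}\in\{-1,1\}^d$ and set
$$
c_{zj}=A_{zj}\,\chi_{S_z}(u_{zj}).
$$
Call $(u_{zj},c_{zj})_{j\le b}$ *block $z$*. The vector $x$ lists all multilinear monomials of degree at most $r$ in the signs of the two blocks, starting with the constant. There are $\exp\{O(\sqrt d\log^2d)\}$ of these, and we pad $x$ to length $k$ with independent fair signs. Lastly, set
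$$
T_{zj}=\sum_{l\in S_z}(u_{zj})_l,\qquad \Omega_z=\{\max_j|T_{zj}|\le D\},\qquad y(z)=Y_z\mathbf 1_{\Omega_z}.
$$

Hoeffding's inequality gives $\Pr(\Omega_z^c)\le2b\exp(-\tfrac12\log^2d)$. So $y(z)-Y_z\to0$ in $L^2$, uniformly in $S$. For fixed $S$, block $z$ is in bijection with $A_z$ and the vectors $u_{zj}$, and the latter are independent of the template and signals. Hence
$$
E\{y(z)\mid\text{block }z\}=M_z\mathbf 1_{\Omega_z},\qquad E(U\mid\text{block }z)=U_z. \tag{8}
$$

**Lemma B.2.** *For all large $d$, every $S$ and each $z$, some $f_z\in\Lambda_k$ depends only on block $z$ and satisfies $f_z=M_z$ on $\Omega_z$ and $f_z\le e^{-d}$ off $\Omega_z$.*

*Proof.* Let $Q$ be the polynomial of degree at most $2D$ whose value at each integer $v\in[-D,D]$ is $(-1)^{(|S_z|-v)/2}$ if $|S_z|-v$ is even, and $0$ otherwise. On $\Omega_z$ we have $Q(T_{zj})=\chi_{S_z}(u_{zj})$, so $c_{zj}Q(T_{zj})=A_{zj}$.

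Let $W(T)=\prod_{v=-D}^D(T-v)$. Let $\ell$ be the multilinear polynomial with $\ell(A_z)=\operatorname{logit}M_z$; it does not depend on $d$. Define
$$
\psi=\ell\{c_{z1}Q(T_{z1}),\ldots,c_{zb}Q(T_{zb})\},\qquad \eta=\psi-(\max|\psi|+d)\sum_{j=1}^bW(T_{zj})^2,
$$
where the maximum is over all values of the block. On $\Omega_z$ we have $\eta=\operatorname{logit}M_z$. Off $\Omega_z$ some $W(T_{zj})$ is a nonzero integer, so $\eta\le-d$.

As a polynomial in the signs of block $z$, $\eta$ has degree at most $r$. Thus $\eta=\beta^{\mathsf T}x$ for some $\beta$. For $|T|\le d$, Lagrange's formula gives $|Q(T)|\le(2D+1)(d+D)^{2D}$, and also $|W(T)|\le(d+D)^{2D+1}$. Hence $\max|\eta|\le\exp\{O(\sqrt d\log^2d)\}$. Each multilinear coefficient is an average over the cube of $\eta$ times a monomial, so is at most $\max|\eta|$ in size. It follows that $\sum_j|\beta_j|\le\exp\{O(\sqrt d\log^2d)\}\le k$ for large $d$. Take $f_z=\operatorname{expit}\eta$. ∎

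### B.3 The reduction

**Proposition B.1.** *Suppose Assumption 1 holds, and a separate polynomial-time procedure has gain $g$ and finite harm. For any template with $\Gamma\ge0$, there are pairs $S=S(d)$ such that, under $P_S$,*
$$
\liminf_{d\to\infty}\ pq\{EV(\hat\nu)-V(0)\}\ge\Delta .
$$

*Proof.* For each family of laws used below, the applicable bounds (2) and (3) hold uniformly in $S$, because we may select the worst $S$ for each $d$. Draw $S_0$ and $S_1$ independently and uniformly. Inner products are taken given $S$, and expectations include the average over $S$. By (1), condition (2) reads
$$
E\|\hat\nu-\nu^*\|^2\le\theta^2E\|\nu^*\|^2+o(1). \tag{9}
$$
Finite harm implies $E\|\hat\nu\|^2=O(1)$ under every law considered.

*Step 1: isolating the arms.* Attach to each unit an independent fair $\{0,1\}$ coin. Keeping the covariates and seed fixed, let $\hat\nu^{(z)}$ be the output when the outcomes in arm $1-z$ are replaced by the coins. Let $\hat\nu^\circ$ be the output when all outcomes are replaced. Because the procedure is separate,
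$$
\hat\nu=\hat\nu^{(0)}+\hat\nu^{(1)}-\hat\nu^\circ. \tag{10}
$$
Coin outcomes follow a logistic model with constant $\nu^*$, so $E\|\hat\nu^\circ\|^2\to0$ by (9). We shall prove
$$
\limsup E\langle\hat\nu^{(z)},U\rangle\le w_z\{\langle M_z,U_z\rangle+\theta\|M_z\|\|U_z\|\}. \tag{11}
$$
The two cases have the same proof, so take $z=1$. Consider running the procedure under three laws for a unit, in each of which the control outcome is a coin.

- **I:** $(x,y(1),U)$ is drawn as under $P_S$. This is the law in (11).
- **II:** as in I, with the $c_{0j}$ replaced by independent fair signs.
- **III:** as in II, with $y(1)$ drawn from Bernoulli$(f_1)$ off $\Omega_1$.

*Step 2: law III is logistic.* Under III, block 0 is independent of the template, block 1 and the outcomes. By (8) and Lemma B.2, $E\{y(1)\mid x\}=f_1$ and $E(U\mid x)=U_1$. Thus $\nu^*=qf_1+p/2$, and $\|f_1-M_1\|\to0$. Now
$$
\langle\hat\nu^{(1)},U\rangle=q\langle f_1,U_1\rangle+\langle\hat\nu^{(1)}-qf_1,U_1\rangle .
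$$
The Cauchy–Schwarz inequality and (9) give (11) under III.

*Step 3: transfer to law I.* Draw two further units from the law in use, with values $(x,U)$ and $(x',U')$. Put
$$
R=\tfrac12\{\hat\nu^{(1)}(x)-\hat\nu^{(1)}(x')\}(U-U').
$$
Then $ER=E\langle\hat\nu^{(1)},U\rangle$ and $ER^2\le E\|\hat\nu^{(1)}\|^2/2=O(1)$. Let $R_K$ be $R$ clipped to $[-K,K]$, for a fixed positive integer $K$. Since $|R-R_K|\le R^2/K$, it suffices to show for each $K$ that $ER_K$ differs by $o(1)$ between I and III.

The samples under II and III can be coupled to agree except with probability $Ne^{-d}$, which tends to zero.

To compare I and II, consider the following algorithm, given $b(N+2)$ pairs $(u,\zeta)$. It draws $S_1$ itself. For each of $N+2$ units it generates the template, block 1, $y(1)$, the padding and the coin. It fills block 0 with
$$
(u_{0j},c_{0j})=(u,\,B_{0j}\zeta),
$$
using a new pair each time. None of this requires $S_0$. If the pairs are noisy parities with secret $S_0$, the units follow I. If $\zeta$ is a fair sign, they follow II.

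The algorithm runs the procedure, computes $R_K$, and returns 1 with probability $(1+R_K/K)/2$, to within $2^{-d}$. Its running time is $N^{O(1)}=O(2^{d^\gamma})$. By Assumption 1, the two values of $ER_K$ differ by $o(1)$. This proves (11).

*Step 4: conclusion.* By (10) and (11), $\limsup E\langle\hat\nu,U\rangle\le-\Gamma$. Under $P_S$ we have $\|s-\sigma U\|\to0$ uniformly, and $E\|\hat\nu\|^2=O(1)$. The Cauchy–Schwarz and Jensen inequalities then give
$$
E\{\|\hat\nu\|^2-2\langle\hat\nu,s\rangle\}\ge\frac{(E\langle\hat\nu,U\rangle)^2}{\|U\|^2}-2\sigma E\langle\hat\nu,U\rangle-o(1)\ge\Delta-o(1). \tag{12}
$$
For each $d$, choose $S$ whose conditional expectation is at least this average, and apply (1). ∎

## C Main proofs

**Proof of Theorem 1.** By (1), doing no harm means that for all $F_0,F_1$, with $\nu=qL_1(F_1)+pL_0(F_0)$,
$$
\|\nu\|^2\le2\langle\nu,\ qm_{F_1}+pm_{F_0}\rangle. \tag{13}
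$$
Fix $h\in\mathcal H$. For any $F_1$ with $qm_{F_1}=h$ and any $F_0$ with $pm_{F_0}=-h$, (13) forces $qL_1(F_1)=-pL_0(F_0)$. The two laws can be varied independently, so this common value depends only on $h$. Call it $G(h)$. With $h=qm_{F_1}$ and $h'=-pm_{F_0}$, inequality (13) is exactly (6). This proves both directions of (i).

The closure of the range of $G$ equals both $q\mathcal M_1$ and $-p\mathcal M_0$, and it is convex by Lemma A.1. Conversely, metric projection onto the closed convex set $q\mathcal M_1=-p\mathcal M_0$ satisfies (6), even without the factor 2. The corresponding $L_z$ is projection onto $\mathcal M_z$. This proves (ii). ∎

**Proof of Theorem 2.** Put $\rho=p/q<1$. Let $\mathcal D\subseteq\mathcal H$ be the set of bounded regression functions. If $\mathcal Y$ is unbounded, $\mathcal D$ consists of all bounded functions. Otherwise it consists of those with essential oscillation at most one. In either case $-\rho\mathcal D\subseteq\mathcal D$, the increasing union $\bigcup_{j\ge0}(-\rho)^{-j}\mathcal D$ is dense in $\mathcal H$, and every $m_F$ lies in the closure of $\mathcal D$.

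For $h\in\mathcal D$, apply (13) with $m_{F_0}=h$ and $m_{F_1}=-\rho h$. This gives $L(F_1)=-\rho L(F_0)$. So $L(F_0)$ depends only on $h$. Calling it $G(h)$, we have
$$
G(-\rho h)=-\rho G(h). \tag{14}
$$
Taking instead $m_{F_1}=-\rho h'$ shows that (6) holds on $\mathcal D$.

Extend $G$ to the dense union by (14), which preserves (6). Then extend it to $\mathcal H$ by continuity, since (6) makes it 2-Lipschitz. For any $F$ and $h\in\mathcal D$, (13) with $F_0=F$ and $m_{F_1}=-\rho h$ yields $\|L(F)-G(h)\|\le2\|m_F-h\|$. Hence $L(F)=G(m_F)$ for all $F$.

Let $\mathcal L$ be the closure of the range of $G$. It is convex by Lemma A.1. With any $f$ it contains every $(-\rho)^{-j}f$, and hence the whole line through $f$. So $\mathcal L$ is a subspace. By construction the functions $(-\rho)^{-j}L(F)$ are dense in it, proving (i).

If $L$ is Fisher consistent, $G$ fixes every output. By (14) and continuity it fixes all of $\mathcal L$. The Lipschitz property of $h\mapsto h-G(h)$ then gives $\|h-G(h)\|\le\|h-f\|$ for every $f\in\mathcal L$. So $G$ is the orthogonal projection onto $\mathcal L$. Prediction unbiasedness determines the additive constant. Thus $L(F)=\Pi m_F$, where $\Pi$ is the $L^2$ projection onto the functions whose classes lie in $\mathcal L$. This proves (ii).

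If $\mathcal Y\ne\mathbb R$, every $[0,1]$-valued function is a regression function, and every output is nonnegative. By scaling and continuity, $\Pi$ preserves nonnegativity. An orthogonal projection on $L^2$ of a probability space that preserves constants and nonnegativity is a conditional expectation (Bahadur, 1955). This proves (iii). ∎

**Proof of Theorem 3.** Outcomes independent of $x$ show that $\kappa\ge1$, which settles $g=0$. For $g>0$, take a template from Lemma B.1. Along the sequence in Proposition B.1 we have $pq\,V(0)\to\Sigma$. So (3) gives $(\kappa-1)\Sigma\ge\Delta$. Let $1+\Delta/\Sigma$ approach $\kappa_p(g)$. ∎

**Proof of Theorem 4.** The first stage minimizes a Lipschitz convex function over a ball of radius $k$, which takes polynomial time at accuracy $1/N$. In (i) and (ii), the second stage is a convex quadratic program in at most two variables. Rounding errors of order $1/N$ affect none of the limits below.

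The coefficient ball has a $1/N$-net in $\ell_1$ with at most $(1+2kN)^k=\exp(N^{o(1)})$ points. The logistic loss lies in $[0,k+1]$, and both it and $\operatorname{expit}(\beta^{\mathsf T}x)$ are 1-Lipschitz in $\beta$. Hoeffding's inequality and a union bound show that, in each arm, empirical losses differ from population losses by $o_p(1)$ uniformly. The same holds for all covariances among $\Lambda_k\cup\{y(z)\}$. By bilinearity it extends to $w_z^{-1}\operatorname{conv}(\Lambda_k\cup-\Lambda_k)$, which contains every $\mathcal C_z$.

The first-order condition for least squares over a convex set therefore gives
$$
\sup_{f\in\mathcal C_z}\langle y(z)-\tilde\mu_z,\ f-\tilde\mu_z\rangle\le o_p(1). \tag{15}
$$
All functions here are uniformly bounded, so the $o_p(1)$ terms also vanish in expectation.

*Gain.* Along a logistic sequence, the excess population loss of $\hat f_z$ is $o_p(1)$. It is an expected Kullback–Leibler divergence between Bernoulli laws, so Pinsker's inequality gives $\|\hat f_z-m_z\|=o_p(1)$. In all three cases $\hat f_z\in\mathcal C_z$, so by (15),
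$$
\|m_z-\tilde\mu_z\|^2=\langle y(z)-\tilde\mu_z,\hat f_z-\tilde\mu_z\rangle+\langle m_z-\tilde\mu_z,m_z-\hat f_z\rangle\le o_p(1).
$$
Thus (ii) and (iii) have gain 1. In (i), $\|\hat\nu-\nu^*\|^2=(1-t)^2\|\nu^*\|^2+o_p(1)$, which is gain $g$.

*Harm.* In (i), take $f=0$ in (15) and apply Lemma A.2. In (ii) and (iii), the sets $w_0\mathcal C_0$ and $w_1\mathcal C_1$ coincide and are symmetric. So we may take $f=-w_{1-z}\tilde\mu_{1-z}/w_z$ in (15), obtaining $\langle w_z\{y(z)-\tilde\mu_z\},\hat\nu\rangle\ge-o_p(1)$. Summing over $z$ gives $\langle s-\hat\nu,\hat\nu\rangle\ge-o_p(1)$. By (1), $pq\{V(\hat\nu)-V(0)\}\le-\|\hat\nu\|^2+o_p(1)$. ∎

**Proof of Proposition 1.** The upper bound is Lemma A.2 with $t=1$ and $\epsilon=0$.

For sharpness, take a template from Lemma B.1 with $g=1$. Let $S_0=S_1=\{1,\ldots,d\}$, with $d$ so large that $r<d$. Modify $P_S$ by drawing $y(z)$ from Bernoulli$(f_z)$ off $\Omega_z$, so that $E\{y(z)\mid\text{block }z\}=f_z$.

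We check the logistic score equations $E[\{y(z)-f_z\}x]=0$. They are immediate for the padding and for monomials in block $z$. Any other monomial involves some pair $(u_{1-z,j},c_{1-z,j})$. Since $r<d$, its dependence on $u_{1-z,j}$ is through a factor $\chi_J(u_{1-z,j})$ with $J$ nonempty. This factor has mean zero and is independent of $y(z)-f_z$ and the remaining factors.

So $f_z$ is the population logistic fit. Calibration leaves it unchanged, because $E\{y(z)\mid f_z\}=f_z$. As $d\to\infty$, $\langle\nu,U\rangle\to\sum_zw_z\langle M_z,U_z\rangle=-\Gamma$. The calculation in (12) gives $\liminf V(\nu)/V(0)\ge1+\Delta/\Sigma$, and Lemma B.1 completes the proof. ∎

**Proof of Proposition 2.** Let $Y_0$ be a fair coin and $Y_1=U=1-Y_0$, so that $\sigma=\delta$ and $\Sigma=\|U\|^2=1/4$. Let $B_1$ be constant, and let $B_0$ consist of $b$ copies of $2Y_0-1$. Then $U_0=1-M_0$, and $\Gamma=pt\|M_0\|^2\to pt/4$ as $b\to\infty$. Hence $\Delta/\Sigma\to pt(pt+2\delta)$.

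For this template, every law in the proof of Proposition B.1 has binary outcomes. The bound follows as in Theorem 3. Sharpness at $p=1/3$ and $g=1$ follows from Theorem 4(i). ∎

**Proof of Proposition 3.** Suppose the inequality holds, where we may take $\kappa\ge1$. Then $EV(\hat\nu)-V(0)\le(\kappa-1)V_{\rm fp}(0)+o(1)$. Since $V_{\rm fp}(0)\le V(0)$, the procedure has finite harm.

Use the preceding template, except that $Y_1=(p/q)(1-Y_0)$. Then $\sigma=0$ and $\Gamma>0$, so $\Delta>0$. Along the sequence in Proposition B.1, $V_{\rm fp}(0)=\|s\|^2/(pq)\to0$, while $\liminf pq\{EV(\hat\nu)-V(0)\}\ge\Delta$. This is a contradiction. ∎
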